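# When is the belief enough? Stationary policies for the long-run average reward

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable Markov decision process (POMDP) can summarize its past by its belief, the posterior law of the hidden state. For discounted rewards, acting on the belief alone is optimal. For the long-run average reward, this is known under ergodicity assumptions, whereas the near-optimal policies available in general use additional memory. Here we study when that memory is needed, and obtain three results. (i) In every finite POMDP, for every $\varepsilon>0$, a single deterministic map from beliefs to actions is $\varepsilon$-optimal for the expected average reward, from all priors at once. (ii) This fails in the larger class of compact non-expansive MDPs, which underlies the general theory of long-run values: the value can be close to $1$ while every stationary policy, even a randomized one, has gain $0$. (iii) If rewards are averaged along each trajectory, the belief can be insufficient altogether. We give a POMDP with ten states, two actions and countably many observations in which a policy that reads only the last observation earns at least $1/4$. Every policy that reads only the belief and the time earns $0$ almost surely.

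## 1 Introduction

In a finite Markov decision process (MDP), an optimal agent needs no memory. One deterministic map from states to actions is optimal for all discount factors close to $1$, and for the average reward (Blackwell, 1962). When the state is hidden, the usual remedy is to replace it by the belief (Åström, 1965). For discounted rewards, nothing is lost by doing so.

The average reward is more delicate, because there are infinitely many beliefs. With infinitely many states, stationary policies need not be nearly optimal (Ross, 1971). Results on belief policies therefore rely on ergodicity or reachability assumptions, under which the discount factor can be sent to $1$ (Platzman, 1980; Borkar, 2000).

This method fails when mistakes are irreversible. Consider an unobserved machine that is charging, ready, or permanently broken. Waiting pays $1/2$ unless the machine is broken, and makes a charging machine ready with probability $1/2$. Harvesting a ready machine pays $1$ and returns it to charging. Harvesting a charging machine breaks it. For every discount factor, the optimal agent harvests at bounded intervals. Its long-run reward is thus $0$, although waiting forever earns $1/2$.

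Without ergodicity, Rosenberg, Solan & Vieille (2002) proved that a long-run value exists and that randomized history-dependent policies approach it. Renault (2011) and Renault & Venel (2017) extended this result to non-expansive dynamics. Venel & Ziliotto (2016) removed the randomization and treated the pathwise average. Chatterjee, Saona & Ziliotto (2022) showed that a finite memory suffices, extending a result of Yu & Bertsekas (2008).

None of these policies is a function of the belief. Chatterjee et al. record the existence of deterministic belief-stationary $\varepsilon$-optimal policies as an open question (Remark 3.2 of their preprint). The answer is known when there are no observations and the prior is fixed, since loops of the belief can then be erased or repeated (Rosenberg et al., 2002). Renault (2011, Remark 5.3) notes that this argument does not give one policy for all initial states.

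Here we answer the question positively for the expected average reward, with no assumption on the finite POMDP and with one policy for all priors (Theorem 3.6). We then show that the statement is false for non-expansive MDPs (Theorem 4.1). Chatterjee et al. use the more demanding pathwise average. For that criterion, we show that the answer is negative once there are countably many observations (Theorem 5.1). We do not settle the pathwise criterion with finitely many observations.

Our positive proof uses three earlier ideas: optimal invariant measures (Venel & Ziliotto, 2016), supports labelled by gains (the "super-supports" of Chatterjee et al., 2022), and the removal of indistinguishable parts of two hidden Markov models (Chen & Kiefer, 2014).

## 2 POMDPs and belief policies

### 2.1 General formulation

**Definition 2.1 (POMDP).** A finite POMDP has finite sets $K$ of states, $A$ of actions and $O$ of observations, rewards $r(k,a)\in[0,1]$, and matrices $M_{ao}$. The entry $M_{ao}(k,k')$ is the probability of moving from $k$ to $k'$ and observing $o$ under action $a$.

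Vectors on $K$ are rows. We write $1_S$ for the indicator of $S\subset K$. For $u\ge0$, we set $u(S)=\sum_{k\in S}u(k)$ and $|u|=u(K)$. A word $w$ is a finite sequence of letters $ao$, and $M_w$ is the corresponding product of matrices. After $w$, a belief $p\in\Delta(K)$ becomes $p\cdot w=pM_w/|pM_w|$. We set
$$r(p,a)=\sum_kp(k)r(k,a),\qquad P_a\phi(p)=\sum_o|pM_{ao}|\,\phi(p\cdot ao),$$
omitting terms of weight zero.

**Definition 2.2 (Policy).** A policy $\sigma$ assigns a law on $A$ to every word. If $\sigma(w)$ is the product of the probabilities of the actions in $w$, then $w$ has probability $\sigma(w)|pM_w|$ from the prior $p$. We write $w_t$ for the first $t$ letters, $p_t=p\cdot w_t$, and $r_t=r(p_t,a_t)$. A *deterministic belief policy* plays $a_t=f(p_t)$ for a Borel map $f:\Delta(K)\to A$. We write $P_f\phi(p)=P_{f(p)}\phi(p)$.

**Definition 2.3 (Gain).** The $n$-step gain, the gain and the pathwise gain are
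$$G_n=\mathbb E\,\frac1n\sum_{t<n}r(k_t,a_t),\qquad G=\liminf_nG_n,\qquad \widehat G=\mathbb E\liminf_n\frac1n\sum_{t<n}r(k_t,a_t).$$

### 2.2 Value and depth of a belief

Let $v_n(p)=\max_\sigma G_n(p,\sigma)$. Rosenberg et al. (2002) proved that $v_n(p)$ converges for every $p$. Its limit is the value $v(p)$. The functions $v_n$ are $1$-Lipschitz in $\ell_1$. Hence so is $v$, and the convergence is uniform. Bellman's equation gives $P_av\le v$.

The *depth* of a belief is
$$x(p)=-\log\min\{p(k):p(k)>0\}.$$
Choose $C\ge1$ such that all positive entries of the matrices $M_{ao}$ are at least $e^{-C}$. Then every trajectory satisfies
$$x(p_t)\le x(p)+Ct.\tag{1}$$

## 3 Gain of deterministic belief policies

A nearly optimal agent may have to give up on some states of small probability. With memory, it can do so once. A belief policy risks repeating the sacrifice forever. We show that the neglected probability either stays harmless or decays exponentially. In the second case, the depth serves as a clock that lets the agent become steadily more careful.

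Fix $\varepsilon\in(0,1)$ and set $\lambda=\varepsilon/C$.

**Definition 3.1 (Basin).** A basin of level $c\le1$ consists of Borel maps $f:\Delta(K)\to A$, $R:\Delta(K)\to[0,1]$ and $h:\Delta(K)\to(-\infty,\infty]$, with $h\ge-\lambda x$. We require that, for some $\rho<1$, every $p$ with $R(p)<1$ satisfies $h(p)<\infty$ and
$$P_fR(p)\le\rho R(p),\qquad r(p,f(p))\ge c+P_fh(p)-h(p).\tag{2}$$

The function $R$ bounds the risk of leaving $\{R<1\}$, and $h$ certifies the reward earned inside. The level of a basin can always be lowered. Taking $R=h=0$ gives a trivial basin of level $0$.

To keep track of states whose probability tends to zero, we use the compact space
$$Z=\{(q,S):q\in\Delta(K),\ \operatorname{supp}q\subset S\subset K\},$$
a disjoint union of simplices. From $z=(q,S)$, words are drawn according to the prior $q$, and $z\cdot w=(q\cdot w,\operatorname{supp}1_SM_w)$. We write $z_t=(q_t,S_t)$ for this process. The operators $P_a$ extend to $Z$. They preserve continuity and, for bounded nonnegative functions, lower semicontinuity.

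**Definition 3.2 (Good point).** A point $(q,S)$ is *good* if some basin of level $c>v(q)-\varepsilon$ has $R(p)\le\varepsilon$ for all beliefs $p$ that are close enough to $q$ and have support exactly $S$.

The set $\mathcal G$ of good points is open. Let
$$F(z)=\sup\mathbb E_z\big[v(q_\tau)\mathbf 1\{z_\tau\in\mathcal G\}\big],$$
where the supremum is over policies and bounded stopping times. Value iteration shows that $F$ is lower semicontinuous and that $P_aF\le F\le v$.

**Lemma 3.1.** If $F(q,S)=v(q)$ on $Z$, some deterministic belief policy $f$ satisfies $G(p,f)\ge v(p)-7\varepsilon$ for all $p$.

*Proof.* See Appendix A. ∎

**Definition 3.3 (Regime).** A regime is a Borel rule $\pi(a|z)$ together with an ergodic invariant probability $\nu$ of the chain it induces on $Z$. It is *optimal* if its mean reward $c$ satisfies $v(q)=c$ for $\nu$-almost every $(q,S)$.

**Lemma 3.2.** If $F=v$ holds $\nu$-almost everywhere in every optimal regime, then it holds on all of $Z$.

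*Proof.* See Appendix B.1. ∎

Fix a regime and a point $z=(q,S)$. Let $\sigma_z$ be the policy that plays $\pi(\cdot|z\cdot w)$ after $w$, and a fixed action once $qM_w=0$. Call $w$ *possible* from $z$ if $\sigma_z(w)|qM_w|>0$.

**Definition 3.4 (Dominated state).** A state $k$ is *dominated* at $z$ if there is $L<\infty$ such that $|1_{\{k\}}M_w|\le L|qM_w|$ whenever $\sigma_z(w)>0$. Let $J(z)$ be the set of undominated states. For a possible word $w$, set
$$b_z(w)=(1_KM_w)\big(J(z\cdot w)\big).$$

Note that $J(z)$ is disjoint from $\operatorname{supp}q$.

**Lemma 3.3.** In every regime, either $S\cap J(z)=\emptyset$ almost everywhere, or $S\cap J(z)\ne\emptyset$ almost everywhere. Moreover, there is $\kappa>0$ such that, almost surely in the stationary process started at $z\sim\nu$,
$$\limsup_n\frac1n\log\frac{b_z(w_n)}{|qM_{w_n}|}<-2\kappa.\tag{3}$$

*Proof.* See Appendix B.2. ∎

**Lemma 3.4.** In an optimal regime with $S\cap J(z)=\emptyset$ almost everywhere, $F=v$ almost everywhere.

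*Proof.* See Appendix C. ∎

**Lemma 3.5.** In an optimal regime with $S\cap J(z)\neq\emptyset$ almost everywhere, $F=v$ almost everywhere.

*Proof.* See Appendix D. ∎

In this last case, we pay the agent a small bonus for increasing the depth, and demand a total slightly *above* the value. By (3), the demand can be met. Reward alone cannot meet it, so a greedy policy is forced to keep the clock running.

**Theorem 3.6.** For every finite POMDP and every $\varepsilon>0$, there is a deterministic belief policy $f$ such that
$$\liminf_{n\to\infty}G_n(p,f)\ge v(p)-\varepsilon\qquad\text{for all }p\in\Delta(K).$$

*Proof.* Work with $\varepsilon/7$ in place of $\varepsilon$. Lemmas 3.3–3.5 give the hypothesis of Lemma 3.2, which gives the hypothesis of Lemma 3.1. ∎

**Note.** Normalized discounted rewards are averages of the $G_n$. Hence, from each prior, the same $f$ is $2\varepsilon$-optimal for all discount factors close enough to $1$.

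## 4 Gain in non-expansive MDPs

An MDP on a compact metric space is *non-expansive* if each action gives a transition law that is $1$-Lipschitz in the state, for the Wasserstein distance. With continuous rewards, such MDPs have a long-run value that deterministic history-dependent policies approach (Venel & Ziliotto, 2016). One might therefore expect Theorem 3.6 to extend to them.

**Theorem 4.1.** For every $\delta\in(0,1)$, there is a compact non-expansive MDP with two actions and continuous rewards in $[0,1]$, and an initial state, such that:

(i) some policy has $G_n\ge1-\delta$ for all $n$;

(ii) every stationary policy, deterministic or randomized, has $G=0$.

*Proof.* See Appendix E.1. ∎

In this example, the agent meets ever longer and ever milder hazards. It must work through the first occurrence of each hazard and sit out the later ones. The state does not tell it which occurrence is the first.

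## 5 Pathwise gain with countably many observations

We now allow $O$ to be countable and consider $\widehat G$. As in Venel & Ziliotto (2016) and Chatterjee et al. (2022), the agent does not see its rewards.

**Theorem 5.1.** There is a POMDP with ten states, two actions and countably many observations, and a prior, such that:

(i) a deterministic policy depending only on the last observation has $\widehat G\ge1/4$;

(ii) under every policy that draws $a_t$ from a law depending only on $(t,p_t)$,
$$\liminf_n\frac1n\sum_{t<n}r(k_t,a_t)=0\quad\text{almost surely.}$$

*Proof.* See Appendix E.2. ∎

Here the agent bets on a hidden fair bit. Both bets have the same expected reward, but the pathwise criterion penalizes slow oscillation between them. Rare observations erase from the belief the information needed to keep the same bet.

## 6 Conclusion

Table 1 collects the three results.

| Model | Criterion | Policy class | Result |
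|---|---|---|---|
| Finite POMDP | $G$ | deterministic function of the belief | $\varepsilon$-optimal from all priors |
| Compact non-expansive MDP | $G$ | randomized function of the state | can give $0$ instead of $1-\delta$ |
| Finite $K$ and $A$, countable $O$ | $\widehat G$ | randomized function of belief and time | can give $0$ instead of $1/4$ |

*Table 1: Performance of policies without additional memory.*

In a finite POMDP, the belief thus holds all the memory needed for the expected average reward. Our policy may read part of that memory in vanishing probabilities, which a rounded belief would erase. It would be useful to know how much precision is really required.

The pathwise criterion in finite POMDPs remains open. The example of Theorem 5.1 creates arbitrarily small probabilities in one step, which (1) forbids, so a finite counterexample would need another mechanism.

# Appendices

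## A Proof of Lemma 3.1

**Finitely many basins suffice.** In the definition of $F$, restrict to $\tau\le T$ and to the points made good by a given finite family of basins. The resulting functions are lower semicontinuous and form an upward directed family with supremum $F=v$. Since $Z$ is compact and $v$ is continuous, one of them exceeds $v-\varepsilon$ everywhere. Fix its family of basins and its horizon $T\ge1$.

Lower the levels by less than $\varepsilon$ so that they are distinct, nonzero and smaller than $1$. Then add the trivial basin. The function
$$g=\max_i(c_i-R_i)$$
takes values in $[0,1]$, and every maximizing index has $R_i<1$. If the family makes $(p,\operatorname{supp}p)$ good, then $g(p)\ge v(p)-3\varepsilon$.

**The policy.** Let $W$ be the increasing limit of $W_0=g$ and
$$W_{n+1}=\max\{g,\ \max_aP_aW_n-\varepsilon/T\}.$$
Then $W$ is a Borel fixed point of this recursion, and $v-5\varepsilon\le W\le1$.

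If $W(p)=g(p)$, let $i(p)$ be the first maximizing index and set $f(p)=f_{i(p)}(p)$. Otherwise, leave $i(p)$ undefined and let $f(p)$ be the first maximizing action. In the first case, (2) gives $P_fW-W\ge(1-\rho_i)R_i$. In the second case, $P_fW-W=\varepsilon/T$.

Thus $W(p_t)$ is a bounded submartingale. Almost surely, it converges and its drifts are summable. It follows that $i_t=i(p_t)$ is eventually defined, that $R_{i_t}(p_t)\to0$, and that $c_{i_t}\to\lim W(p_t)$. The levels being distinct, $i_t$ is eventually equal to some index $i_\infty$, and
$$\mathbb E\,c_{i_\infty}\ge v(p)-5\varepsilon.$$

**The gain.** Let $\tau$ be the first time $t\ge t_0$ at which $i_t$ is undefined or differs from $i_{t_0}$. Choose $t_0$ such that $\mathbb P(\tau<\infty)\le\varepsilon$. On $\{\tau>t_0\}$, sum the second inequality of (2) from $t_0$ to $\tau\wedge n$. Using $h\ge-\lambda x$ and (1),
$$\mathbb E\sum_{t_0\le t<\tau\wedge n}(r_t-c_{i_{t_0}})\ge-\lambda\big(x(p)+Cn\big)-\mathbb E\big[h_{i_{t_0}}(p_{t_0});\ \tau>t_0\big].$$
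The last expectation is finite, since $p_{t_0}$ takes finitely many values. Rewards are nonnegative and $\lambda C=\varepsilon$, so
$$G(p,f)\ge\mathbb E[c_{i_\infty};\tau=\infty]-\varepsilon\ge v(p)-7\varepsilon.\qquad∎$$

## B Regimes

### B.1 Proof of Lemma 3.2

Fix $z=(q,S)$. Let $\mu_n$ be the average over $t<n$ of the law of $(z_t,a_t)$ under an optimal $n$-step policy. Take a weak limit point, and write it as $\mu=\nu(dz')\pi(a|z')$. Since the $P_a$ preserve continuity, $\nu$ is invariant under $\pi$. Both $v$ and $F$ decrease in expectation, and $F$ is lower semicontinuous. Hence
$$\int r\,d\mu=v(q)\ge\int v\,d\nu,\qquad F(z)\ge\int F\,d\nu.\tag{4}$$

Decompose $\nu$ into ergodic components. In each component, $v(q_t)$ is a bounded stationary supermartingale. It is therefore constant in time, and deterministic by ergodicity. The mean reward of the component is at most the mean of $v_n$ for every $n$, hence at most this constant. By (4), equality holds in almost every component.

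Almost every component is thus an optimal regime. The hypothesis gives $F(z)\ge\int F\,d\nu=\int v\,d\nu=v(q)$. ∎

### B.2 Proof of Lemma 3.3

Let $k$ be dominated at $z$, let $w$ be possible, and suppose $M_w(k,k')>0$. Whenever $\sigma_{z\cdot w}(w')>0$,
$$M_w(k,k')\,|1_{\{k'\}}M_{w'}|\le|1_{\{k\}}M_{ww'}|\le L|qM_w|\,|(q\cdot w)M_{w'}|.$$
So $k'$ is dominated at $z\cdot w$. In other words,
$$M_w(k,k')=0\quad\text{if }k\notin J(z)\text{ and }k'\in J(z\cdot w).\tag{5}$$
The set $\{S\cap J(z)=\emptyset\}$ is therefore absorbing, and ergodicity gives the first assertion.

In the stationary process, set
$$u_n=\frac{1_KM_{w_n}}{|qM_{w_n}|},\qquad L_n=|u_n|,\qquad Y_n=u_n(J(z_n)).$$
The process $L_n$ is a nonnegative supermartingale starting at $|K|$, so it converges. We claim that $Y_n\to0$ in probability.

For $u\ge0$, define
$$\phi(z,u)=\sum_{l\ge1}2^{-l}\sum_{\substack{w\text{ possible}\\ \text{of length }l}}\sigma_z(w)\,\Big|\,|uM_w|-|u|\,|qM_w|\,\Big|.$$
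This function is continuous in $u$. Suppose it vanishes. Then $|uM_w|=|u|\,|qM_w|$ on possible words. These words already carry the whole mass $|u|$, so the equality holds whenever $\sigma_z(w)>0$. Thus $u(J(z))=0$. By compactness, for fixed $L,\delta>0$,
$$m(z)=\inf\{\phi(z,u):|u|\le L,\ u(J(z))\ge\delta\}>0.$$
Since $z_n$ has law $\nu$, every $s>0$ satisfies
$$\mathbb P(Y_n\ge\delta)\le|K|/L+\nu(m\le s)+\mathbb P(\phi(z_n,u_n)>s).\tag{6}$$

Write $\mathbb E_n$ for the expectation given the past at time $n$. The supermartingale property gives
$$\phi(z_n,u_n)=\sum_l2^{-l}\,\mathbb E_n|L_{n+l}-L_n|\le2\sum_l2^{-l}\,\mathbb E_n(L_n-L_{n+l})^+.$$
After division by $1+L_n$, the right side tends to $0$ in mean, by dominated convergence. Hence $\phi(z_n,u_n)\to0$ in probability. Letting $n\to\infty$, then $s\to0$, then $L\to\infty$ in (6) proves the claim.

By (5), $Y_{n+l}\le Y_nY_l'$, where $Y_l'$ is $Y_l$ computed on the process shifted by $n$. Since $\mathbb EY_n\le|K|$ and $Y_n\to0$ in probability, some $n$ has $\mathbb E\log Y_n<0$. The subadditive ergodic theorem (Kingman, 1968) gives, almost surely,
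$$\frac1n\log Y_n\longrightarrow\inf_l\frac1l\,\mathbb E\log Y_l\in[-\infty,0).$$
This proves (3). ∎

## C Proof of Lemma 3.4

Let $c$ be the mean reward of the regime. Set $\delta=\varepsilon/4$ and $c_0=c-2\delta$. If $c_0\le0$, the trivial basin makes almost every point good. Assume $c_0>0$.

**A basin.** Let $h$ be the increasing limit of $h_0=0$ and
$$h_{n+1}(p)=\max\Big\{0,\ \min_a\big[c_0-r(p,a)+P_ah_n(p)\big]\Big\}.$$
Since $A$ is finite, $h$ is a fixed point of this recursion, with values in $[0,\infty]$. Let $f$ be the first minimizing action at the fixed point, and let $R=\mathbf 1\{h=\infty\}$. This is a basin of level $c_0$. By induction on $n$, every policy $\sigma$ satisfies
$$h_n(p)\le\sup_{\tau\le n}\mathbb E_p^\sigma\sum_{t<\tau}(c_0-r_t).\tag{7}$$

**Points without a deficit.** We follow the proof of Hopf's maximal inequality. Let $P_\pi$ be the transition operator of the regime, and let $\psi(z)=c-\delta-\sum_a\pi(a|z)r(q,a)$. Set $H_0=0$ and $H_{n+1}=(\psi+P_\pi H_n)^+$. The sets $E_n=\{H_{n+1}>0\}$ increase to a set $E$, and
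$$\int_{E_n}\psi\,d\nu\ge\int H_{n+1}\,d\nu-\int H_n\,d\nu\ge0.$$
Since $\int\psi\,d\nu=-\delta$, we get $\nu(E)<1$. For $z=(q,S)\notin E$, every bounded stopping time satisfies
$$\mathbb E_q^{\sigma_z}\sum_{t<\tau}r_t\ge(c-\delta)\,\mathbb E_q^{\sigma_z}\tau.\tag{8}$$

**These points are good.** Take $z\notin E$ with $S\cap J(z)=\emptyset$ and $v(q)=c$. A belief $p\in\Delta(S)$ near $q$ can be written
$$p=\frac{q+j}{1+|j|},\qquad j\ge0,\quad\operatorname{supp}j\subset S,\quad |j|\to0\text{ as }p\to q.\tag{9}$$
Indeed, take $j=p/s-q$ with $s=\min_{q(k)>0}p(k)/q(k)$.

All states of $S$ are dominated. So, for $p$ close enough to $q$, we have $|jM_w|\le\delta|qM_w|$ whenever $\sigma_z(w)>0$. Under $\sigma_z$, nonnegativity of the rewards gives
$$(1+|j|)\,\mathbb E_p\sum_{t<\tau}(c_0-r_t)\le c_0(1+\delta)\,\mathbb E_q\tau-\mathbb E_q\sum_{t<\tau}r_t\le0.$$
The last step uses (8) and $c_0(1+\delta)\le c-\delta$. By (7), $h(p)=0$, so $z$ is good.

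Thus $\nu(\mathcal G)>0$. By ergodicity, the stationary chain reaches $\mathcal G$ almost surely, and $v=c$ along it. Hence $F=c$ almost everywhere. ∎

## D Proof of Lemma 3.5

### D.1 Stability of finite controllers

A *finite controller* has finitely many nodes. Each node specifies a law on actions, and the next node is a function of the node and the letter $ao$. Let $\sigma_m$ be the policy obtained by starting at node $m$.

**Lemma D.1.** Fix a finite controller and $\delta\in(0,1)$. There are $C_0<\infty$ and $\beta<1$ with the following property. For every node $m$, belief $q$ and vector $j\ge0$ with $|j|\le1/C_0$, run the controller from $m$ with the prior $p=(q+j)/(1+|j|)$. Then some stopping time $\tau$ satisfies
$$|jM_{w_t}|\le\delta|qM_{w_t}|\ \text{ for }t<\tau,\qquad\mathbb P_p(\tau=t)\le C_0\sqrt{|j|}\,\beta^t\ \text{ for }t<\infty.$$

*Proof.* Call two beliefs *equivalent* at $m$ if they give the same law to words under $\sigma_m$. These are linear conditions in finite dimension. Hence there is a length $\ell$, common to all nodes, at which it suffices to check them.

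Following the idea of Chen & Kiefer (2014), call a pair of beliefs $(j',q')$ *reducible* at $m$ if $j'\ge j^*/2$ and $q'\ge q^*/2$ for some equivalent pair $(j^*,q^*)$. Every pair close to an equivalent pair is reducible. The affinity
$$\sum_{w\text{ of length }\ell}\sigma_m(w)\sqrt{|j'M_w|\,|q'M_w|}$$
is continuous, is at most $1$, and equals $1$ only on equivalent pairs. By compactness, there is $\beta_0<1$ such that it is at most $\beta_0^\ell$ on all pairs that are not reducible. We may assume $\beta_0^\ell\ge2^{-1/2}$.

Define vectors $j_t$ along the trajectory, starting from $j_0=j$. If $\ell$ divides $t$, $j_t\ne0$, and $(j_t/|j_t|,q\cdot w_t)$ is reducible at the current node, remove $|j_t|j^*/2$ from $j_t$. In every case, multiply what remains by the next matrix to obtain $j_{t+1}$. Let $y_t=|j_t|/|qM_{w_t}|$, computed before any removal, with $y_t=\infty$ if the denominator vanishes.

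After a continuation $w'$ allowed by the controller, the piece removed at time $t$ has mass
$$\tfrac12|j_t|\,|q^*M_{w'}|\le y_t\,|qM_{w_tw'}|.\tag{10}$$
Therefore $|jM_{w_t}|\le(y_0+\dots+y_t)|qM_{w_t}|$.

Under $\mathbb P_q$, both $y_t$ and $\sqrt{y_t}$ are supermartingales. Over each block of $\ell$ steps, the mean of $\sqrt{y_t}$ contracts by $\beta_0^\ell$, either through the removal or through the bound on the affinity. So
$$\mathbb E_q\sqrt{y_t}\le\beta_0^{t-\ell}\sqrt{|j|}.$$

Set $d_t=\delta(1-\beta_0)\beta_0^t$, and let $\tau$ be the first time at which $y_t>d_t$. This gives the first assertion, and $\tau\ge1$ if $|j|\le d_0$.

Consider a word of length $t$ on which $\tau>t$. By (10), the vector $qM_{w_t}$ and the removed pieces together give each continuation at most twice its weight under $\mathbb P_q$. The remaining piece has total weight at most $y_t\mathbb P_q(w_t)$. Markov's inequality yields
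$$\mathbb P_p(\tau=t+1)\le\mathbb E_q\Big[\frac{2y_t}{d_{t+1}}+y_t;\ \tau>t\Big]\le\frac{3\sqrt{d_t}}{d_{t+1}}\,\mathbb E_q\sqrt{y_t}.$$
This is the second assertion, with $\beta=\sqrt{\beta_0}$. ∎

### D.2 A finite controller that imitates the regime

Fix a regime as in Lemma 3.5, with mean reward $c$. Adjoin the hidden state, to obtain a stationary Markov chain $(z_t,k_t)$ of law $\nu(dz)q(k)$.

By Birkhoff's theorem, the averages of $r(k_t,a_t)$ converge. An invariant random variable of a stationary Markov chain is almost surely a function of the initial state. We may thus write the limit as $\gamma_{z_0}(k_0)$, and $\gamma_{z_t}(k_t)$ is constant in time. Set $\gamma_z=0$ outside $\operatorname{supp}q$, and write $p\gamma=\sum_kp(k)\gamma(k)$.

For rational $y$, the process $q_t\{\gamma_{z_t}\le y\}$ is a bounded stationary martingale, hence a deterministic constant. The law of $\gamma_z$ under $q$ is therefore the same for almost every $z$. In particular, all values of $\gamma_z$ lie in one finite set, and $q\gamma_z=c$.

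Choose a set $Z_0$ of full measure, closed under possible words, such that every $z=(q,S)\in Z_0$ has the following properties:

- $S\cap J(z)\ne\emptyset$, $v(q)=q\gamma_z$, and (3) holds almost surely from $z$.
- From each $k\in\operatorname{supp}q$, the average reward under $\sigma_z$ converges to $\gamma_z(k)$.
- If $k\in\operatorname{supp}q$, $w$ is possible and $M_w(k,k')>0$, then $\gamma_{z\cdot w}(k')=\gamma_z(k)$.

The *type* of $z\in Z_0$ is $(B,\gamma,S,J)=(\operatorname{supp}q,\gamma_z,S,J(z))$. There are finitely many types. Choose a representative $z^*=(q^*,S)$ of each.

The controller works in blocks of $N$ steps. A block starts with a type and plays the policy $\sigma_{z^*}$ of its representative. If the word $w$ of the block is possible from $z^*$, the next block starts with the type of $z^*\cdot w$. If the word becomes impossible, the controller moves to an absorbing *lost* node, which plays the fixed action. Every other node is a type together with a possible word $w$ of length less than $N$. To such a node we attach the data $(B,\gamma,S,J)$ of $z^*\cdot w$.

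### D.3 An estimate for one block

Set $\eta=\min(1/4,\lambda\kappa/16)$. Choose $N$ so large that:

- $v_N\le v+\eta$, $e^{-\kappa N}\le1/16$ and $\kappa N\ge4|K|$;
- for each representative and each initial state $k\in B$, the expected average reward of a block is at least $\gamma(k)-\eta$;
- for the same initial states, $b_{z^*}(w)\le e^{-2\kappa N}|q^*M_w|$ with probability at least $15/16$.

Fix $\bar c\in[0,1]$ and put $c'=\bar c+4\eta$. Suppose a block starts from a belief $p$ with
$$p(B)\ge7/8,\qquad p\gamma\ge\bar c-\eta.\tag{11}$$
Let $Y=b_{z^*}(w)/|pM_w|$ if the word $w$ of the block is possible, and $Y=0$ otherwise. Then $\mathbb E_pY\le|K|$.

The words with $|pM_w|<e^{-\kappa N}|q^*M_w|$ have probability at most $e^{-\kappa N}$. Hence
$$\mathbb P_p(Y>e^{-\kappa N})\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14,$$
and $\mathbb E_p\log\max(Y,e^{-\kappa N})\le-\tfrac34\kappa N+|K|\le-\kappa N/2$. The variable
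$$X=\sum_{t<N}(c'-r_t)+\lambda\log\max(Y,e^{-\kappa N})$$
thus has mean at most $N(6\eta-\lambda\kappa/2)\le-2\eta N$.

The bound $\mathbb E_pY\le|K|$ also bounds $\mathbb E_pe^{|X|/\lambda}$ uniformly in $p$. A second-order expansion then gives, for all small $\theta>0$ and uniformly under (11),
$$\mathbb E_p\Big[e^{\theta\sum_{t<N}(c'-r_t)}\,Y^{\lambda\theta}\Big]\le\mathbb E_pe^{\theta X}\le1-\theta\eta N.\tag{12}$$

### D.4 Limit points of the controller

Run the controller from a point $z=(q,S)\in Z_0$, starting with the type of $z$. Let $m_t$ be its node. The belief $q_t$ stays supported in the set $B$ of $m_t$, so the controller is never lost.

At the starts of blocks, $q_t\gamma$ is a martingale, because $\gamma$ is preserved along hidden paths. At these times $v(q_t)\ge q_t\gamma$, since playing $\sigma_{z^*}$ forever earns $q_t\gamma$. The difference is a nonnegative supermartingale starting at $0$, so it vanishes. Thus $v(q_t)$ has constant mean and is a martingale. Let $\bar c$ be its limit.

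Let $\mathcal K$ be the set of limit points of $(q_t,m_t)$. Almost surely, $\mathcal K$ is closed under all transitions of positive probability. To see this, fix a node, a letter, and a rational ball of beliefs on which that letter has probability bounded away from zero. If the node and the ball are visited together infinitely often, the conditional Borel–Cantelli lemma shows that the letter follows infinitely many of these visits. Continuity of the belief update then gives the claim.

On $\mathcal K$ we have $v=\bar c$, and the lost node does not occur. If $(q',m)\in\mathcal K$ and $m$ starts a block, then $q'(B)=1$ and $q'\gamma=\bar c$.

We show below that every such $q'$, paired with the set $S$ of $m$, is a good point. Since $\mathcal G$ is open, the run then enters $\mathcal G$ almost surely. Optional stopping gives $F(z)=v(q)$, which proves Lemma 3.5.

### D.5 The basin

Fix such a set $\mathcal K$, its level $\bar c$, and a point $(q',m)\in\mathcal K$ at the start of a block. Apply Lemma D.1 with $\delta=\min(\eta/2,1/16)$. Choose $\theta>0$ so small that (12) holds and
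$$e^{2\theta}\beta<1,\qquad\lambda\theta\le1,\qquad\theta\le8\eta/N^2.$$

Let $\Psi$ be the increasing limit of the following iteration, started at $\Psi_0=0$. If $v(p)>\bar c+\eta$, set $\Psi_{n+1}(p)=1$. Otherwise, set
$$\Psi_{n+1}(p)=\min\Big\{1,\ e^{-\lambda\theta x(p)}+\min_ae^{\theta(c'-r(p,a))}P_a\Psi_n(p)\Big\}.$$
Then $\Psi$ is a Borel fixed point, and $\Psi\ge e^{-\lambda\theta x}$.

Put $\Lambda_t=\exp\big(\theta\sum_{s<t}(c'-r_s)\big)$. Consider any policy and any stopping time $\tau$ such that $v(p_t)\le\bar c+\eta$ for $t<\tau$. Induction on $n$ gives
$$\Psi(p)\le\mathbb E_p\sum_{t<\tau}\Lambda_te^{-\lambda\theta x(p_t)}+\mathbb E_p[\Lambda_\tau;\ \tau<\infty].\tag{13}$$

**$\Psi$ is small near $q'$.** Let $p$ be close to $q'$, with support $S$. Write it as in (9), with $q'$ in place of $q$. Run the controller from $m$, and take $\tau$ from Lemma D.1.

For $t<\tau$, we have $(q'\cdot w_t,m_t)\in\mathcal K$ and $\|p_t-q'\cdot w_t\|_1\le2\delta$. Consequently, the controller is not lost, $v(p_t)\le\bar c+\eta$, and (11) holds at the starts of blocks. In particular, (13) applies. Since $\Lambda_t\le e^{2\theta t}$, its second term is $O(\sqrt{|j|})$.

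Let $J_t$ be the set $J$ of $m_t$. Before $\tau$, the support of $p_t$ is the set $S$ of $m_t$, which meets $J_t$. Hence $e^{-x(p_t)}\le p_t(J_t)$. If $nN\le t\le(n+1)N$, $t<\tau$, and $w$ is the word read since time $nN$, then (5) gives
$$p_t(J_t)\le p_{nN}(J_{nN})\,\frac{b_{z^*}(w)}{|p_{nN}M_w|}.$$
Applying (12) block after block, and using $p(J_0)\le|j|$, we obtain
$$\mathbb E_p\big[\Lambda_{nN}\,p_{nN}(J_{nN})^{\lambda\theta};\ nN<\tau\big]\le(1-\theta\eta N)^n\,|j|^{\lambda\theta}.$$
By Jensen's inequality, an incomplete block multiplies this bound by at most $e^{2\theta N}|K|$. The first term of (13) is therefore $O(|j|^{\lambda\theta})$. Thus $\Psi(p)\to0$ as $p\to q'$ with support $S$.

**$\Psi$ defines a basin.** Let $f$ be the first minimizing action in the equation for $\Psi$. Wherever $\Psi<1$,
$$P_f\Psi\le e^{\theta(r-c')}\Psi,\qquad v_N\le c'-2\eta,\tag{14}$$
with $r=r(p,f(p))$. Set $h=\theta^{-1}\log\Psi$, so that $h\ge-\lambda x$. Jensen's inequality turns (14) into $r\ge c'+P_fh-h$.

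Let $u=N^{-1}\sum_{n=1}^{N-1}nv_n$, which takes values in $[0,N]$. Summing Bellman's inequalities $(n+1)v_{n+1}\ge r+nP_fv_n$ over $0\le n<N$ gives
$$r+P_fu-u\le v_N.$$
Set $R=\min\{1,(\Psi e^{\theta u})^{1/2}\}$. Where $R<1$, we have $\Psi<1$. The Cauchy–Schwarz inequality, Hoeffding's lemma and (14) then give
$$\begin{aligned}P_fR&\le(P_f\Psi)^{1/2}(P_fe^{\theta u})^{1/2}\\&\le R\,\exp\Big(\frac\theta2(r+P_fu-u-c')+\frac{\theta^2N^2}{16}\Big)\le e^{-\theta\eta/2}R.\end{aligned}$$
We have obtained a basin of level $\min(c',1)\ge v(q')$. Since $R(p)\to0$ as $p\to q'$ with support $S$, the point $(q',S)$ is good. ∎

## E The two counterexamples

### E.1 Proof of Theorem 4.1

**The MDP.** The integers $L_j\geq1$ and the probabilities $s_j>0$ are chosen below. Set $e_j=\delta2^{-j-1}/L_j$.

There is an absorbing state $\dagger$ with reward $0$. Any other state consists of a level $n\in\{1,2,\dots,\infty\}$ and counters $i_j\in\{0,\dots,L_j\}$, for $j\ge1$. Initially the level is $1$ and all counters are $0$.

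The action *rest* pays $0$. The action *work* pays $1$ and leads to $\dagger$ with probability $\sum_je_j\mathbf 1\{i_j>0\}$. If the agent survives, the following steps occur, whatever its action:

1. Every positive counter decreases by one.
2. Independently, each counter $j$ is reset to $L_j$ with probability $e_j$. We call this a *spontaneous* reset.
3. If $n<\infty$, then with probability $s_n$ the level becomes $n+1$ and counter $n+1$ is reset to $L_{n+1}$.

Put $\dagger$ at distance $1$ from all other states. With the convention $2^{-\infty}=0$, set
$$d\big((n,i),(n',i')\big)=(2^{-n}+2^{-n'})\mathbf 1\{n\ne n'\}+\sum_je_j|i_j-i'_j|.$$
This is a compact metric space on which the rewards are continuous.

To check non-expansiveness, couple two copies that take the same action. Let
$$D=\sum_je_j\big|\mathbf 1\{i_j>0\}-\mathbf 1\{i'_j>0\}\big|.$$
We can arrange that exactly one copy dies with probability at most $D$. If both survive, step 1 reduces their distance by $D$, and common spontaneous resets do not increase it. Equal levels are moved together. If the levels differ, a move from $n$ to $n+1$ reduces the level term by at least $2^{-n-1}$. It increases the counter term by at most $e_{n+1}L_{n+1}\le2^{-n-1}$. So the expected distance does not increase.

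**The parameters.** Let the level and the counters continue to evolve after death, and let $T_n$ be the time of arrival at level $n$. Start from $t_1=1$. Given $t_n$, set $L_n=nt_n$.

Under steps 1 and 2, the first $n$ counters form an irreducible finite chain. We can therefore choose $s_n\le1/(nL_n)$ so small that, with probability at least $1-1/n$, each configuration of these counters occurs at least $n^2/e_n$ times at level $n$. Then choose $t_{n+1}\ge L_n$ such that $\mathbb P(T_{n+1}>t_{n+1})\le1/(n+1)$.

With these choices, the probability of a spontaneous reset of some counter $j>n$ by time $t_{n+1}$ is at most $2^{-n}$.

**Proof of (i).** Rest exactly when some counter $j$ is positive and its latest reset did not coincide with the arrival at level $j$. At any time, this has probability at most $\sum_je_jL_j=\delta/2$. The agent works at most $L_j$ times while counter $j$ is positive, so it dies with probability at most $\delta/2$. Hence $G_n\ge1-\delta$.

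**Proof of (ii).** Fix a stationary policy. Let $X_n$ be the set of states of level $n$ with $i_n>0$ and $i_j=0$ for all $j>n$.

Suppose that, for infinitely many $n$, the policy works with probability at least $1/n$ in some state of $X_n$. For these $n$, that state is visited at least $n^2/e_n$ times with probability $1-o(1)$. The agent survives these visits with probability at most $e^{-n}$. It therefore dies almost surely, and $G=0$.

Otherwise, for all large $n$, the policy works with probability less than $1/n$ throughout $X_n$. Outside an event of probability at most $2/n+2^{-n}$, the state lies in $X_n$ at all times $t_n\le t<L_n$. Thus $G_{L_n}\le4/n+2^{-n}$, and again $G=0$. ∎

### E.2 Proof of Theorem 5.1

**The POMDP.** A state is a bit $y$ together with one of five places: *main*, *reserve*, $F_0$, $F_1$ and *trap*. The trap is absorbing. Initially, $y$ is uniform, and the place is independently main or reserve with equal probability.

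An action $a\in\{0,1\}$ pays $y\oplus a$ outside the trap, and $0$ in the trap. It replaces $y$ by $y\oplus a$, sends $F_a$ to main, and sends $F_{1-a}$ to the trap.

An observation $(\omega,n,\xi_0,\xi_1)$ is then drawn independently of the state and the action. The coin $\omega$ is a uniform bit, independent of the other coordinates. The *index* $n\ge1$ has probability $s_n$. Given $n$, the numbers $\xi_0,\xi_1$ are independent and uniform on $\{1/m_n,2/m_n,\dots,1\}$. The transition ends as follows:

- The bit $y$ is replaced by $y\oplus\omega$.
- Main moves to $F_\omega$ with probability $\zeta_n$, and stays otherwise.
- Reserve stays with probability $1/2$, moves to $F_i$ with probability $\xi_i/4$ for $i=0,1$, and moves to the trap otherwise.

Given the history, the bit is uniform and independent of the place. The belief is thus determined by the masses of the five places.

**The parameters.** Start from $t_1=1$ and define, for $n\ge1$,
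$$\zeta_n=2^{-t_n-n-3},\quad I_n=\frac n{\zeta_n},\quad t_n'=n^{I_n}t_n,\quad s_{n+1}=\frac{2^{-n-1}}{t_n'},\quad t_{n+1}=\frac{n+1}{s_{n+1}}.$$
Give the remaining probability to $s_1$.

Consider a history of length at most $t_n$ that contains only indices smaller than $n$. After the next action, let $\mu_{\rm main}$ and $\mu_{\rm res}$ be the masses of main and reserve, and put
$$D=4\zeta_n\,\mu_{\rm main}/\mu_{\rm res}.$$
Since $\mu_{\rm res}\ge2^{-t_n-1}$, we have $D\le2^{-n}$. There are finitely many such histories, and each $D$ is rational. Choose $m_n$, recursively in $n$, so that every $m_nD$ is an integer.

**Proof of (i).** Play $a_0=0$, and then $a_t=\omega_{t-1}$. The bit $y_t\oplus a_t$ always equals $y_0$. A state that starts in main never reaches the trap. So, with probability at least $1/4$, every reward is $1$.

**Proof of (ii).** Fix a policy that depends only on the time and the belief. Call step $t\geq1$ an *error* if $a_t\ne\omega_{t-1}$. The bit $y_t\oplus a_t$ bounds the reward from above, and it changes exactly at errors.

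Let $T_n$ be the time of the first index that is at least $n$. Then $T_n\to\infty$ almost surely. With probability at least $1-e^{-n}-2^{-n}$, we have $T_n<t_n$ and no index larger than $n$ occurs before time $t_n'$.

Split $(t_n,t_n']$ into the intervals $(n^it_n,n^{i+1}t_n]$, for $0\le i<I_n$. Let $Q_n$ be the event that one of them contains no error. Let $E_n\subset Q_n$ be the event that $y_t\oplus a_t=0$ on the first such interval. On $E_n$, the average reward at the end of that interval is $O(1/n)$. Finally, let $\mathrm{Tr}$ be the event of reaching the trap.

*Frequent errors lead to the trap.* Condition on all actions and observations. Suppose the state has left the reserve by time $t_n$. Each later error that follows an index at most $n$ traps a surviving state with probability at least $\zeta_n$. Therefore
$$\mathbb P(Q_n^c\setminus\mathrm{Tr})\le2^{-n}+2^{-t_n}+(1-\zeta_n)^{I_n}\longrightarrow0.\tag{15}$$

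*The first occurrence of an index hides a fair coin.* At time $T_n<t_n$, pair the observations
$$(0,n,\xi_0,\xi_1)\quad\longleftrightarrow\quad(1,n,\xi_0+D,\xi_1-D).$$
The unpaired observations have conditional probability at most $2D\le2^{1-n}$.

Paired observations are equally likely and produce exactly the same belief. Indeed, moving the mass $\zeta_n\mu_{\rm main}$ from $F_0$ to $F_1$ is offset by the change in the flow from the reserve. The later actions and observations therefore have the same law after either one.

Exchanging paired observations preserves the errors after time $t_n$, and hence preserves $Q_n$. It flips every later bit $y_t\oplus a_t$. Consequently, for any fixed event $B$ that depends on finitely many states, actions and observations,
$$\mathbb P(B\cap E_n)\ge\tfrac12\mathbb P(B\cap Q_n)-o(1).$$
Together with (15), this gives $\mathbb P\big(B\cap(E_n\cup\mathrm{Tr})\big)\ge\tfrac12\mathbb P(B)-o(1)$.

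Let $\Omega_0$ be the event that the lower limit of the average reward is $0$. It contains $\mathrm{Tr}$ and $\limsup_nE_n$. Hence $\mathbb P(B\cap\Omega_0)\ge\mathbb P(B)/2$ for every such $B$. The conditional probability of $\Omega_0$ given any finite past is thus at least $1/2$, and Lévy's zero–one law gives $\mathbb P(\Omega_0)=1$. ∎
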